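# Smooth Nonlinear Processes Can Be Modeled and Stabilized on a Ball from a Number of Experiments Linear in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stability proofs for model predictive control (MPC) with a learned model need an error bound that holds throughout the stability region and vanishes at the steady state. Standard nonparametric bounds of this kind require data that fill the region, an amount exponential in the number $d$ of states and inputs. We show that $O(d)$ noisy one-step open-loop experiments suffice. We assume that the state can be measured and can be set anywhere in an operating box, that three derivatives of the process obey dimension-independent bounds there, and that a fixed accuracy is required on a Euclidean ball of fixed radius. No sparsity, topology or parametric form is assumed. If the process is analytic, with bounded Jacobian on a fixed complex neighborhood of the box, then $d\,\gamma^{-2-o(1)}$ experiments give relative error $\gamma$. Up to the $o(1)$, this is the rate for linear systems. If the process has a control Lyapunov function with a fixed margin, Lyapunov-based MPC with the learned model is, with high probability, exponentially stabilizing from all states of a level set simultaneously. We also show that experiments confined to the stability region cannot achieve any fixed power of $d$ for all margins.

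**Keywords:** sample complexity; model predictive control; nonlinear system identification; experiment design; curse of dimensionality

## 1. Introduction

Models learned from open-loop data are increasingly used in the predictive control of large process networks. Lyapunov-based MPC with such a model is stabilizing when the modeling error is at most a small multiple $\gamma$ of the distance to the steady state, everywhere in the stability region [1]. The basic statistical question is how many experiments this condition costs, and where they should be run.

Wu, Rincon, Gu and Christofides [2] approached this question by bounding the generalization error of recurrent neural networks (RNNs), and their approach has been extended to other architectures [3]. Three difficulties remain. First, a generalization bound controls an average, and does not by itself give the pointwise estimate in Equation (57) of [2]. Second, the data requirement appears to diverge near the steady state [2, Remark 6]. Third, the stability statement concerns one sampling period, not a trajectory [2, Remark 7].

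Pointwise guarantees are known at two extremes. Linear systems can be identified from order $d/\gamma^2$ experiments [4], and similar rates hold for nonlinear systems that are linear in a known finite list of features [5,6]. Without such structure, Lipschitz interpolation [7], Gaussian process regression [8] and kernel Koopman models [9] obtain small uniform error from data that are dense in the region. This takes exponentially many points.

Approximation theory gives a similar picture. Uniform recovery is intractable for infinitely differentiable functions on a cube [10], and for ReLU networks at high accuracy [11]. Quasi-polynomial bounds hold for certain very smooth classes [12]. Polynomial bounds have been obtained for random targets [13], for a single analytic ridge function with superpolynomially small noise [14], and for measurements more general than point values [15]. The dimension-robust rates of [16,17] concern mean-square error.

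In this work, we show that a nonparametric class of nonlinear processes can be learned for control with the same dependence on dimension as linear systems. Fix the regularity constants of Section 2.2, the noise level, the confidence, and the radius of the ball on which the model must be accurate. Then

$$
O\big(d\,e^{C/\gamma}\big)\quad\text{and}\quad O\big(d\,\gamma^{-2}e^{C\log^{4/5}(1/\gamma)}\big)
$$

experiments suffice for smooth and for analytic processes, respectively. To our knowledge, no bound polynomial in $d$, with an exponent independent of $\gamma$, was known for these classes. The guarantee is pointwise, extends to the steady state, and gives stability for all times on one event.

The experiments perturb all variables at once. Each variable stays within its own range, but the joint state is typically far outside the stability region. Reweighting these data gives a noise-averaged version of the process at every point of the ball, with a variance that does not depend on $d$. The averaging is then removed by extrapolating to zero noise. The key step is that Cauchy noise of small negative, or even complex, scale is still represented by a probability measure on a complex neighborhood of the box. Products of probability measures have mass one, so the extrapolation error is also independent of $d$.

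Extrapolation to zero noise is an old idea in statistics [18]. The closest precedent for our key step is the work of Becker, Klein, Slote, Volberg and Zhang [19], who obtain dimension-free interpolation formulas for low-degree polynomials by writing complex weights as expectations and extrapolating in an auxiliary parameter.

Section 2 introduces the systems and the experiments. Section 3 proves the modeling error bound. Section 4 derives closed-loop stability and lower bounds. Section 5 verifies the regularity assumptions for reactor networks.

## 2. Preliminaries

### 2.1. Notation

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, sum and maximum norms, and $\|A\|$ for the spectral norm of a matrix. For a random variable, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Scalar functions and products of vectors act coordinatewise, and $e_1$ is the first coordinate vector. The symbol $C$ denotes absolute constants, and $C_\rho$ denotes constants that depend only on $\rho$. Their values may change from line to line.

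### 2.2. Class of Systems

We consider a process observed at its sampling instants,

$$
x_{t+1}=F(x_t,u_t),\qquad x_t\in\mathbf R^n,\quad u_t\in\mathbf R^k,\quad F(0,0)=0. \tag{1}
$$

Let $d=n+k$ and $z=(x,u)$. Each variable is scaled by its range, so that the operating box is $Q=[-1,1]^d$. The map $F$ is unknown and belongs to one of two classes.

**Definition 1.** The *smooth class* $\mathcal S(M)$ consists of the $C^3$ maps $F:Q\to\mathbf R^n$ with $F(0)=0$ such that

$$
|DF(z)[v]|,\quad |D^2F(z)[a,v]|,\quad |D^3F(z)[a,b,v]|\ \le\ M|v|
$$

for all $z\in Q$, all $v$, and all $|a|_\infty,|b|_\infty\le1$.

For $0<\rho\le1$, let $E_\rho=\{\sin\zeta:|\operatorname{Im}\zeta|\le\rho\}$. This is the filled ellipse around $[-1,1]$ with semi-axes $\cosh\rho$ and $\sinh\rho$.

**Definition 2.** For $L\le M$, the *analytic class* $\mathcal A_\rho(L,M)$ consists of the maps $F:Q\to\mathbf R^n$ with $F(0)=0$ that extend holomorphically to a neighborhood of $E_\rho^d$, with $\|DF\|\le L$ on $Q$ and $\|DF\|\le M$ on $E_\rho^d$.

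We write $\mathcal F$ for either class. For $\mathcal S(M)$ we use the convention $L=M$ and $\rho=1$.

For $R\ge1$, let $Q_R=\{z\in Q:|z|\le R\}$. A model $\hat F$ is *$\gamma$-accurate* if

$$
|\hat F(z)-F(z)|\le\gamma|z|\qquad\text{for all }z\in Q_R. \tag{2}
$$

The set $Q_R$ contains excursions of order one in any few variables, so a linearization is not $\gamma$-accurate in general.

### 2.3. Data Generation

An *experiment* chooses $z\in Q$ and observes $y=F(z)+w$. The noise vectors are i.i.d., have mean zero and covariance at most $\sigma^2I$, and are independent of the choices made so far.

We take $z=\sin\xi$, where the coordinates of $\xi$ are i.i.d. with a scale $0<s\le1$. Two *excitation laws* are used. In the Gaussian law, the coordinates are $N(0,s^2)$. In the Cauchy law, they are Cauchy variables reduced modulo $2\pi$, with density

$$
p_s(t)=\frac1{2\pi}\sum_{j\in\mathbf Z}e^{-s|j|}e^{\mathrm ijt}=\frac1{2\pi}\,\frac{\sinh s}{\cosh s-\cos t}. \tag{3}
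$$

For either law, with one-dimensional density $p_s$, and for $\theta\in\mathbf R^d$, put

$$
\psi_{s,\theta}(\xi)=\prod_{j=1}^d\frac{p_s(\xi_j-\theta_j)}{p_s(\xi_j)}-1 .
$$

Throughout, $g=F\circ\sin$. A change of variables gives

$$
\mathbb E\,\psi_{s,\theta}(\xi)=0,\qquad \mathbb E[\psi_{s,\theta}(\xi)g(\xi)]=\mathbb E[g(\xi+\theta)-g(\xi)]. \tag{4}
$$

## 3. Pointwise Modeling Error

In this section, $0<\gamma\le L$ and $\ell=\log(eM/\gamma)$. The cost of nonlinearity is measured by

$$
\Xi=\begin{cases}
R^2M/\gamma, & \mathcal F=\mathcal S(M),\\[2pt]
R^{2/5}\ell^{4/5}, & \mathcal F=\mathcal A_\rho(L,M),\ R^2\le\ell,\\[2pt]
\ell\log(eR^2/\ell), & \mathcal F=\mathcal A_\rho(L,M),\ R^2>\ell .
\end{cases} \tag{5}
$$

This number is at least one and does not involve $d$.

### 3.1. Preliminaries

The first two lemmas are known.

**Lemma 1** (Lugosi and Mendelson [20])**.** *Let $0<\delta<1$ and $J\ge C\log(2/\delta)$. There is an estimator which, given $J$ i.i.d. vectors in $\mathbf R^n$ with covariance at most $\varsigma^2I$, is within $C\varsigma\sqrt{(n+\log(2/\delta))/J}$ of their expectation with probability at least $1-\delta$.*

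**Lemma 2** (cf. [21, Chapter 11])**.** *Let $\phi$ be a $\mathbf C^n$-valued holomorphic function on the open unit disc with $|\phi|\le A$. Let $t_0,\dots,t_N\in[0,1)$ be distinct, let $t\in[0,1)$, and put $\lambda_i=\prod_{j\ne i}(t-t_j)/(t_i-t_j)$. Then*

$$
\Big|\phi(t)-\sum_i\lambda_i\phi(t_i)\Big|\le\frac A{1-t}\prod_{i=0}^N\frac{|t-t_i|}{1-t_i}.
$$

**Proof.** By Hermite's formula, the difference equals $\frac1{2\pi\mathrm i}\oint\frac{\phi(\zeta)}{\zeta-t}\prod_i\frac{t-t_i}{\zeta-t_i}\,d\zeta$. Integrate over circles whose radius tends to one. □

The next lemma shows that reweighting the data has a dimension-free cost.

**Lemma 3.** *The following hold for either excitation law.*

*(a) With $\beta=|\theta|/s$, we have $\|\psi_{s,\theta}\|_4\le C\beta e^{5\beta^2}$.*

*(b) If $h$ is real, $C^1$ and $2\pi$-periodic in each variable, with $|\nabla h|\le L$, then $\|h(\xi)-\mathbb Eh(\xi)\|_4\le5L/s$.*

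**Proof.** (a) Let $X=\log(1+\psi_{s,\theta})$. For the Gaussian law, $X$ is normal with variance $\beta^2$. For the Cauchy law, the inequality $\cos t+\sinh s\,|\sin t|\le\cosh s$ gives $|(\log p_s)'|\le1/\sinh s\le1/s$. Hence $X$ is a sum of independent terms bounded by $|\theta_j|/s$. By Hoeffding's lemma, $X-\mathbb EX$ is sub-Gaussian with variance proxy $\beta^2$ in this case too.

Since $\mathbb Ee^X=1$, we have $-\beta^2/2\le\mathbb EX\le0$. Therefore $\|X\|_8\le C(\beta+\beta^2)$ and $\|e^X\|_8\le e^{4\beta^2}$. Now apply Hölder's inequality to $|e^X-1|\le|X|(1+e^X)$.

(b) Both one-dimensional laws satisfy a Poincaré inequality for periodic functions with constant $P=9/s^2$. For the Gaussian law, the constant is $s^2\le P$. For the Cauchy law, use Wirtinger's inequality and $\max p_s/\min p_s=\coth^2(s/2)\le9/s^2$. The inequality passes to products with the same constant [22, Chapter 3].

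Taking $\mathbb Eh=0$, we obtain $\mathbb Eh^2\le PL^2$ and $\operatorname{Var}(h^2)\le4PL^2\,\mathbb Eh^2$. Thus $\mathbb Eh^4\le5P^2L^4\le(5L/s)^4$. □

We now continue the Cauchy law to complex scales.

**Lemma 4.** *There is $s_*\in(0,\rho/2]$, depending only on $\rho$, with the following property. For every complex $s$ with $|s|\le s_*$, there is a probability measure $\pi_s$ on the strip $\{|\operatorname{Im}\zeta|\le\rho\}$ such that*

$$
\int e^{\mathrm ij\zeta}\,d\pi_s(\zeta)=e^{-s|j|}\qquad\text{for all }j\in\mathbf Z .
$$

**Proof.** For $|s|\le\rho/2$ and $|t|\le\pi$, define the real function

$$
a_s(t)=1+2\sum_{j\ge1}\left[\frac{\operatorname{Re}e^{-sj}}{\cosh j\rho}\cos jt-\frac{\operatorname{Im}e^{-sj}}{\sinh j\rho}\sin jt\right].
$$

The series converges absolutely, and $\int a_s=2\pi$. Poisson summation gives

$$
a_0(t)=\frac\pi\rho\sum_{l\in\mathbf Z}\operatorname{sech}\frac{\pi(t+2\pi l)}{2\rho}\ \ge\ \frac\pi\rho\operatorname{sech}\frac{\pi^2}{2\rho}>0 .
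$$

Moreover,

$$
|a_s(t)-a_0(t)|\le2\sum_{j\ge1}\frac{|e^{-sj}-1|}{\sinh j\rho}\le2|s|\sum_{j\ge1}\frac{je^{j\rho/2}}{\sinh j\rho}\le C_\rho|s| .
$$

So $a_s/(2\pi)$ is a probability density for $|s|\le s_*$, if $s_*$ is small enough.

Draw $t$ from this density, and let $\pi_s$ be the law of $\zeta=\pm(t+\mathrm i\rho)$ with an independent fair sign. For $j\ge1$,

$$
\mathbb Ee^{\pm\mathrm ij\zeta}=\cosh(j\rho)\,\mathbb E\cos jt-\mathrm i\sinh(j\rho)\,\mathbb E\sin jt=\operatorname{Re}e^{-sj}+\mathrm i\operatorname{Im}e^{-sj}. \qquad\square
$$

### 3.2. Dimension-Free Reconstruction Formulas

**Definition 3.** A *reconstruction formula* for $\mathcal F$ on $Q_R$, with bias $B$ and gain $\Lambda\ge1$, consists of excitation laws $\mu_0,\dots,\mu_N$ with scales $s_0,\dots,s_N$, and of real functions $K_{i,z}$ with $\mathbb E_{\mu_i}K_{i,z}=0$, such that for all $F\in\mathcal F$ and $z\in Q_R$,

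$$
\Big|F(z)-\sum_{i=0}^N\mathbb E_{\mu_i}[K_{i,z}(\xi)g(\xi)]\Big|\le B|z|,\qquad \sum_{i=0}^N\frac{\|K_{i,z}\|_{L^4(\mu_i)}}{s_i}\le\Lambda|z| . \tag{6}
$$

The laws $\mu_i$ do not depend on $z$, so one data set serves every point. Below, $\theta=\arcsin z$. Thus $|\theta|\le\frac\pi2|z|$ and $g(\theta)-g(0)=F(z)$.

**Proposition 1.** *The class $\mathcal S(M)$ has a reconstruction formula on $Q_R$ with $N=0$, bias $\gamma/8$ and gain at most $e^{C\Xi}$.*

**Proof.** Let $\eta$ be a vector of independent fair signs. The Laplacian of $g$ is

$$
\nabla^2g(\zeta)=\mathbb E_\eta\,D^2F(\sin\zeta)[\eta\cos\zeta,\eta\cos\zeta]-DF(\sin\zeta)[\sin\zeta].
$$

Its derivative in a direction $v$ is the expectation of

$$
D^3F[\eta\cos\zeta,\eta\cos\zeta,v\cos\zeta]-2D^2F[\eta\cos\zeta,\eta v\sin\zeta]-D^2F[\sin\zeta,v\cos\zeta]-DF[v\cos\zeta].
$$

Hence $\nabla^2g$ is $5M$-Lipschitz. For the Gaussian law of scale $s$, the heat equation applied to $g(\cdot+\theta)-g$ gives

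$$
\big|\mathbb E[g(\xi+\theta)-g(\xi)]-F(z)\big|\le\tfrac{s^2}2\cdot5M|\theta|\le4s^2M|z| .
$$

Take $s^2=\gamma/(32M)$ and $K_{0,z}=\psi_{s,\theta}$. The bias follows from (4). By Lemma 3(a), the gain is at most $Cs^{-2}e^{CR^2/s^2}\le e^{C\Xi}$. □

**Proposition 2.** *The class $\mathcal A_\rho(L,M)$ has a reconstruction formula on $Q_R$ with $N\le C_\rho\Xi+4\ell$, bias $\gamma/8$ and gain at most $e^{C_\rho\Xi}$.*

**Proof.** We use Cauchy laws.

*Step 1: continuation in the scale.* The periodic map $g$ is holomorphic on a polystrip slightly wider than $\{|\operatorname{Im}\zeta|_\infty\le\rho\}$. Its Fourier coefficients $c_j$, $j\in\mathbf Z^d$, therefore satisfy $\sum_j|c_j|e^{\rho|j|_1}<\infty$. The function

$$
\phi(s)=\sum_{j\in\mathbf Z^d}c_j\big(e^{\mathrm i\langle j,\theta\rangle}-1\big)e^{-s|j|_1}
$$

is holomorphic for $\operatorname{Re}s>-\rho$, and $\phi(0)=F(z)$. For $0<s\le1$, Equations (3) and (4) give $\phi(s)=\mathbb E[\psi_{s,\theta}(\xi)g(\xi)]$. For complex $|s|\le s_*$, Lemma 4 and termwise integration give

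$$
\phi(s)=\int\big[g(\zeta+\theta)-g(\zeta)\big]\,d\pi_s^{\otimes d}(\zeta).
$$

On the polystrip of half-width $\rho$ we have $\|Dg\|\le M\cosh\rho$. Since $\pi_s^{\otimes d}$ is a probability measure,

$$
|\phi(s)|\le M\cosh\rho\,|\theta|\le3M|z|\qquad\text{for }|s|\le s_*. \tag{7}
$$

*Step 2: extrapolation to zero noise.* Let $N$ be an integer and $1\le R_1\le\sqrt N$. We construct a formula on $Q_{R_1}$ with

$$
B=M3^{-N},\qquad \Lambda\le\exp\big(C_\rho R_1^{2/5}N^{4/5}\big). \tag{8}
$$

Put $\tau=(R_1^2/N)^{2/5}\le1$ and

$$
t_i=\frac18\Big(\tau+\sin^2\frac{i\pi}{2N}\Big),\qquad s_i=s_*t_i,\qquad i=0,\dots,N .
$$

Let $\lambda_i$ be the Lagrange weights at $t=0$, and set $K_{i,z}=\lambda_i\psi_{s_i,\theta}$. Since $t_i\le1/4$, Lemma 2 applied to $t\mapsto\phi(s_*t)$, together with (7), gives the bias $3M\cdot3^{-N-1}$.

All nodes lie to the right of $0$, so $\lambda_i$ has the sign $(-1)^i$. The Chebyshev polynomial $T_N(1+2\tau-16t)$ equals $(-1)^i$ at $t_i$. Therefore

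$$
\sum_i|\lambda_i|=T_N(1+2\tau)\le T_N(\cosh2\sqrt\tau)\le e^{2N\sqrt\tau}.
$$

Since $s_i\ge s_*\tau/8$, Lemma 3(a) bounds the gain by $C_\rho\tau^{-2}\exp(2N\sqrt\tau+C_\rho R_1^2/\tau^2)$. Our choice of $\tau$ gives $N\sqrt\tau=R_1^2/\tau^2=R_1^{2/5}N^{4/5}$, which proves (8).

If $R^2\le\ell$, take $R_1=R$ and $N=\lceil\log(8M/\gamma)\rceil\in[\ell,4\ell]$. This settles that case.

*Step 3: larger radii.* Suppose $R^2>\ell$. Let $\omega$ map the unit disc conformally onto the interior of $E_\rho$, with $\omega(0)=0$ and $\omega'(0)>0$. By symmetry it is real on the real axis, and $t_*=\omega^{-1}(1)\in(0,1)$. The Schwarz lemma gives $|\omega(t)|\le2|t|$. Since $E_\rho$ is convex and symmetric, for $z\in Q_R$ the function $t\mapsto F(\omega(t)z)$ is holomorphic on the disc and bounded by $2M|z|$.

Let $b=t_*\sqrt\ell/(2R)$. Apply Lemma 2 at $t_*$ with the nodes $t'_j=jb/N_1$, $j=0,\dots,N_1$, and call the weights $\nu_j$. Each factor $(t_*-t_j')/(1-t_j')$ is at most $t_*$. Thus, with $z^{(j)}=\omega(t'_j)z$ and $N_1=\lceil C_\rho\ell\rceil$,

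$$
\Big|F(z)-\sum_j\nu_jF(z^{(j)})\Big|\le\frac{2Mt_*^{N_1+1}}{1-t_*}|z|\le\frac\gamma{16}|z| .
$$

The weights satisfy

$$
\sum_j|\nu_j|\le\sum_j\frac{(N_1/b)^{N_1}}{j!\,(N_1-j)!}\le(2e/b)^{N_1}=:\Lambda_1\le e^{C_\rho\Xi}.
$$

We have $|\omega(t_j')|\le\sqrt\ell/R<1$, so $z^{(j)}\in Q_{\sqrt\ell}$ and $|z^{(j)}|\le|z|$. Use Step 2 with $R_1=\sqrt\ell$ and $N=\lceil\log(16\Lambda_1M/\gamma)\rceil$, so that $\ell\le N\le C_\rho\Xi$. The functions $\sum_j\nu_jK_{i,z^{(j)}}$ form a formula on $Q_R$. Its bias is at most $\gamma/16+\Lambda_1M3^{-N}\le\gamma/8$, and its gain is at most $\Lambda_1e^{C_\rho N}\le e^{C_\rho\Xi}$. □

### 3.3. Sample Complexity Bound

**Theorem 1.** *Let $\mathcal F$ be $\mathcal S(M)$ or $\mathcal A_\rho(L,M)$, and let $R\ge1$, $0<\gamma\le L$ and $0<\delta<1$. There is a random design of*

$$
m\ \le\ e^{C_\rho\Xi}\,\frac{L^2+\sigma^2}{\gamma^2}\Big(d+\log\frac1\delta\Big) \tag{9}
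$$

*experiments in $Q$, all chosen before any measurement, and a rule that turns the data into a continuous model $\hat F$ on $Q_R$, such that for every $F\in\mathcal F$ the model is $\gamma$-accurate with probability at least $1-\delta$.*

**Proof.** Take the formula of Proposition 1 or 2.

*Step 1: estimation at one point.* A *batch* consists of two independent experiments, at $\sin\xi_i$ and $\sin\xi_i'$, from each law $\mu_i$. Let $y_i,y_i'$ be the observations. For $z\in Q_R$, define

$$
Y(z)=\sum_{i=0}^NK_{i,z}(\xi_i)\,(y_i-y_i').
$$

Because $K_{i,z}$ has mean zero, (6) gives $|\mathbb EY(z)-F(z)|\le\gamma|z|/8$. For a unit vector $v$, the function $\langle v,g\rangle$ has gradient of norm at most $L$. Hölder's inequality and Lemma 3(b) give

$$
\|\langle v,Y(z)\rangle\|_2\le\sum_i\|K_{i,z}\|_4\Big(\frac{10L}{s_i}+\sqrt2\,\sigma\Big)\le10(L+\sigma)\Lambda|z| . \tag{10}
$$

*Step 2: a grid.* Put

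$$
r_0=\frac{\rho\gamma}{8M},\qquad h=\Big\lceil\frac{8L\sqrt d}{\gamma r_0}\Big\rceil^{-1},\qquad \epsilon=h\sqrt d\in\Big[\frac{\gamma r_0}{16L},\frac{\gamma r_0}{8L}\Big].
$$

Let $\Pi$ be the Euclidean projection onto the ball of radius $R$. For $z\in Q_R$ and $t\in[0,1)$, define

$$
a(z,t)=\Pi\big(h\lfloor z/h+(t,\dots,t)\rfloor\big).
$$

Since $1/h$ is an integer, $a(z,t)\in Q_R$. Also $|a(z,t)-z|\le\epsilon$. Let $G$ be the set of all these points. The cubes of side $h$ centered at the lattice points involved lie in the ball of radius $R+2\epsilon$. Comparing volumes gives $|G|\le(CR/\epsilon)^d$, so $\log|G|\le Cd\,(\ell+\log(R/\rho))$.

Run

$$
J=\Big\lceil C\Lambda^2\,\frac{L^2+\sigma^2}{\gamma^2}\Big(n+\log\frac{2|G|}\delta\Big)\Big\rceil
$$

independent batches. For $a\in G$, let $\tilde F(a)$ be the estimator of Lemma 1, with failure probability $\delta/|G|$, applied to the $J$ copies of $Y(a)$. By (10) and a union bound, with probability at least $1-\delta$,

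$$
|\tilde F(a)-F(a)|\le\gamma|a|/4\qquad\text{for all }a\in G. \tag{11}
$$

The number of experiments is $2(N+1)J$. Each of $\Lambda$, $N+1$ and $\ell+\log(R/\rho)$ is at most $e^{C_\rho\Xi}$, so (9) holds.

*Step 3: away from the steady state.* For $|z|\ge r_0$, set $\hat F(z)=\int_0^1\tilde F(a(z,t))\,dt$. This is continuous in $z$ by dominated convergence. On the event (11),

$$
|\hat F(z)-F(z)|\le\frac\gamma4(|z|+\epsilon)+L\epsilon\le\frac\gamma2|z| . \tag{12}
$$

*Step 4: near the steady state.* Both classes satisfy

$$
|F(z)-DF(0)z|\le(2M/\rho)|z|^2\qquad\text{for }|z|\le\rho .
$$

For $\mathcal S(M)$, this is Taylor's theorem. For $\mathcal A_\rho(L,M)$, take a real unit vector $v$ and apply the Schwarz lemma to $F(tv)/t-DF(0)v$, which is bounded by $2M$ for complex $|t|\le\rho$.

Set $\hat F(0)=0$. For $0<|z|<r_0$, let $\bar z=r_0z/|z|$ and $\hat F(z)=(|z|/r_0)\hat F(\bar z)$. The model is now continuous on $Q_R$. Moreover,

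$$
\Big|F(z)-\frac{|z|}{r_0}F(\bar z)\Big|\le\frac{4M}\rho r_0|z|=\frac\gamma2|z| .
$$

Combining this with (12) at $\bar z$ proves (2). □

**Remark 1.** For fixed $R$, $\rho$ and $\gamma$, the analytic bound grows subpolynomially in $M$. If $L$ and $\sigma$ are fixed and $M$ is polynomial in $d$, then $m=d^{1+o(1)}$ at fixed confidence. Suppose instead that we know only that each component of $F$ is holomorphic and bounded by a constant near $E_{2\rho}^d$. Cauchy's estimate allows $L=M=O(\sqrt n)$, and then $m=d^{2+o(1)}$.

**Remark 2.** The grid is never stored. For a given $z$, the point $a(z,t)$ takes at most $d+1$ values. One evaluation of $\hat F$ therefore needs at most $d+1$ mean estimates, and the guarantee of Lemma 1 can be attained in polynomial time [23].

The same design also converts a small generalization error into the pointwise condition used in [2].

**Corollary 1.** *Let $\mu$ be the law of $\sin\xi$ when $\xi$ is drawn from the equal mixture of $\mu_0,\dots,\mu_N$. If a model $F_{nn}$ satisfies $F-F_{nn}\in\mathcal F$ and $\mathbb E_\mu|F-F_{nn}|^2\le\gamma^2e^{-C_\rho\Xi}$, then it is $\gamma$-accurate.*

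**Proof.** Apply (6) and the Cauchy–Schwarz inequality to $F-F_{nn}$. The error at $z$ is at most $\big(\gamma/8+\Lambda\sqrt{(N+1)\,\mathbb E_\mu|F-F_{nn}|^2}\big)|z|$. □

**Remark 3.** Consider the RNN $\mathbf h_j=\tanh(W_h\mathbf h_{j-1}+W_zz)$, with $\mathbf h_0=0$ and $F_{nn}(z)=W_y\mathbf h_T$. Let $A$ bound the spectral norms and the absolute row sums of its matrices, and put $A_T=A\sum_{j<T}(2A)^j$. We have $|\tanh'|\le2$ on the strip of half-width $\pi/4$. By induction, if $A_T\sinh\rho\le\pi/4$, all pre-activations stay in this strip for $z\in E_\rho^d$, and $\|DF_{nn}\|\le2AA_T$ there. For an analytic process, Corollary 1 thus applies with constants independent of the dimension and the width.

## 4. Learning-Based MPC with Probabilistic Stability Analysis

### 4.1. Lyapunov-Based MPC Using the Learned Model

Fix constants $c_V\ge1$, $\kappa>0$ and $r>0$. The admissible inputs are $U(x)=\{u\in[-1,1]^k:|u|\le\kappa|x|\}$.

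**Definition 4.** A function $V$ on $\mathbf R^n$ is a *control Lyapunov function (CLF) with margin* $\alpha\in(0,1)$ for a map $F$ if it is $c_V$-Lipschitz, $V(0)=0$, $V(x)\ge|x|$, the set $\Omega_V=\{V\le r\}$ lies in $[-1,1]^n$, and

$$
\min_{u\in U(x)}V(F(x,u))\le(1-\alpha)V(x)\qquad\text{for all }x\in\Omega_V .
$$

The usual example is the normalized square root of a quadratic Lyapunov function. The set $\Omega_V$ always contains the ball of radius $r/c_V$.

Let $\hat V$ be a CLF with margin $3\alpha/4$ for the model. Given a continuous stage cost $L_{MPC}$ and a horizon $N_p\ge1$, the controller solves

$$
\begin{aligned}
\min\ &\sum_{j=0}^{N_p-1}L_{MPC}(\tilde x_j,\tilde u_j)\\
\text{s.t. }\ &\tilde x_0=x_t,\qquad \tilde x_{j+1}=\hat F(\tilde x_j,\tilde u_j),\qquad \tilde u_j\in U(\tilde x_j),\\
&\hat V(\tilde x_{j+1})\le(1-3\alpha/4)\,\hat V(\tilde x_j),
\end{aligned} \tag{13}
$$

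and applies $u_t=\tilde u_0$. This is a discrete-time counterpart of the controller of [1,2]. The perturbation argument below is the standard one, and Theorem 1 supplies its hypothesis.

**Theorem 2.** *Suppose that $F\in\mathcal F$ has a CLF with margin $\alpha$, which need not be known. Construct $\hat F$ by Theorem 1 with*

$$
R=\max\{1,r\sqrt{1+\kappa^2}\},\qquad \gamma=\min\Big\{L,\frac{\alpha}{4c_V\sqrt{1+\kappa^2}}\Big\}.
$$

*With probability at least $1-\delta$, both of the following hold.*

*(a) Every CLF with margin $\alpha$ for $F$ is a CLF with margin $3\alpha/4$ for $\hat F$.*

*(b) For every CLF $\hat V$ with margin $3\alpha/4$ for $\hat F$, every $x_0\in\Omega_{\hat V}$ and every $t\ge0$, problem (13) has a solution, $x_t\in\Omega_{\hat V}$, and*

$$
|x_t|\le c_V(1-\alpha/2)^t|x_0| .
$$

**Proof.** Work on the event (2). Let $V$ be a CLF for either map, and let $x\in\Omega_V$ and $u\in U(x)$. Then $z=(x,u)\in Q_R$ and $|z|\le\sqrt{1+\kappa^2}\,V(x)$. Hence

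$$
|V(F(z))-V(\hat F(z))|\le c_V\gamma|z|\le\tfrac\alpha4V(x). \tag{14}
$$

This proves (a).

For (b), let $x_t\in\Omega_{\hat V}$. The inputs provided by Definition 4 are feasible for (13). The feasible set is compact, so a minimizer exists. The last constraint in (13), together with (14), gives $\hat V(x_{t+1})\le(1-\alpha/2)\hat V(x_t)$. The claim follows by induction, since $|x|\le\hat V(x)\le c_V|x|$. □

**Remark 4.** By part (a), a suitable $\hat V$ exists, and it can be sought on the model without further experiments. We make no claim about the computational cost of finding $\hat V$ or of solving (13).

### 4.2. Lower Bounds on the Number of Experiments

In this subsection, the noise is $N(0,\sigma^2I)$. A *procedure* runs $m$ experiments, which may be randomized and adaptive, and returns a controller or a model. It must succeed with probability at least $3/4$ for every process under consideration.

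In parts (a) and (b), $c_V=\kappa=r=1$, and the processes have the known CLF $V(x)=|x|$ with margin $\alpha$. A controller *succeeds* if it uses inputs in $U(x)$ and keeps the state in the unit ball from every initial state there.

**Theorem 3.**

*(a) For $0<\alpha\le1/2$, a procedure that succeeds for all such linear processes of norm at most $2$ needs $m\ge2^{-14}\sigma^2k/\alpha^2$.*

*(b) For each integer $K\ge1$ there is a margin $\alpha>0$, independent of $n$, with the following property. Let $k=1$ and $n\ge K$. A procedure whose experiments all satisfy $|x|\le1$, and which succeeds for all such control-affine processes in $\mathcal A_1(2,2)\cap\mathcal S(2)$, needs $m\ge\sigma^2\binom nK$.*

*(c) Let $K\ge1$ and $R^2\le d$ be integers, and let $M\ge4^K\gamma$. A $\gamma$-accurate model for $\mathcal A_\rho(M,M)$ needs $m\ge\sigma^2R^{2K-2}/(16K^K\gamma^2)$.*

*(d) Let $q$ be an integer with $1\le q\le\min\{d,M/(C\gamma)\}$. A $\gamma$-accurate model for $\mathcal S(M)$ needs $m\ge\frac12e^{q/8}$, even if $\sigma=0$.*

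**Proof.** We use standard testing arguments [24], and part (a) follows the treatment of adaptive designs in [25]. In (a)–(c) we may assume $\sigma>0$. Let $P_F$ be the law of the whole record, including all internal randomness, and let $z^1,\dots,z^m$ be the experiments. The chain rule for relative entropy and Pinsker's inequality give

$$
\operatorname{TV}(P_F,P_{F'})^2\le\frac1{4\sigma^2}\,\mathbb E_F\sum_{i=1}^m|F(z^i)-F'(z^i)|^2. \tag{15}
$$

If no output succeeds for both $F_+$ and $F_-$, then $\operatorname{TV}(P_{F_+},P_{F_-})\ge1/2$. If also $|F_\pm-F_0|\le\bar e$ at all permitted experiments, the triangle inequality and (15) yield

$$
\mathbb E_{F_0}\sum_{i=1}^m\bar e(z^i)^2\ge\sigma^2/4 . \tag{16}
$$

(a) For $b\in\{\pm1\}^k$, let $F_b(x,u)=\big((1+\alpha)x_1+2\alpha\langle b,u\rangle/\sqrt k\big)e_1$, where $x_1$ is the first coordinate of $x$. This map has norm at most $2$, and the input $u=-x_1b/\sqrt k$ gives the margin $\alpha$.

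Draw $b$ uniformly. Let $u$ be the controller's first input at $x=e_1$, and put $Z=-\langle b,u\rangle/\sqrt k\in[-1,1]$. Success requires $Z\ge1/2$, so $\mathbb EZ\ge1/8$. If $\hat b$ is the posterior mean of $b$, then

$$
\frac1{64}\le(\mathbb EZ)^2\le\frac1k\,\mathbb E|\hat b|^2\le\frac1k\sum_j\mathbb E|\hat b_j| .
$$

Here $\mathbb E|\hat b_j|$ is the total variation distance between the laws of the record given $b_j=1$ and given $b_j=-1$. Flipping $b_j$ changes $F_b$ by at most $4\alpha/\sqrt k$ on $Q$. By (15) and convexity, $\mathbb E|\hat b_j|\le(2\alpha/\sigma)\sqrt{m/k}$. This proves (a).

(b) For a set $S$ of $K$ state coordinates, let $x_S=\prod_{j\in S}x_j$, and let $v$ be the indicator vector of $S$ divided by $\sqrt K$. Define

$$
F_0(x,u)=(1-\alpha)x,\qquad F_{S,\pm}(x,u)=F_0(x,u)+\varepsilon\,x_S\,(\langle v,x\rangle\pm u)\,v,\qquad \alpha=\tfrac12\varepsilon K^{-K/2}.
$$

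The added term is $\varepsilon$ times a fixed polynomial map in $K+1$ variables. So some $\varepsilon\le1/4$, depending only on $K$, puts these processes in $\mathcal A_1(2,2)\cap\mathcal S(2)$. The input $u=\mp\langle v,x\rangle$ gives the margin $\alpha$.

From $x=v$, the next state is $(1+\alpha\pm2\alpha u)v$. Whatever $u$ is, this lies outside the unit ball for one of the two signs. Thus (16) holds with $\bar e=2\varepsilon|x_S|$ for every $S$. Summing over $S$ and using $\sum_Sx_S^2\le|x|^{2K}\le1$ gives $4\varepsilon^2m\ge\binom nK\sigma^2/4$.

(c) Let $q=R^2$, and let $b\in\{\pm1\}^q$ be padded with zeros. Take $F_0=0$ and

$$
F_{b,\pm}(z)=\pm2\gamma\sqrt q\,\big(\langle b,z\rangle/q\big)^Ke_1 .
$$

On $E_\rho^d$ we have $|\langle b,z\rangle|/q\le2$, so the Jacobian has norm at most $\gamma K2^K\le M$. At $z=b\in Q_R$, the two maps differ by $4\gamma|z|$, so no model is $\gamma$-accurate for both. For uniform $b$ and $z\in Q$, Khintchine's inequality gives $\mathbb E_b\langle b,z\rangle^{2K}\le(2K-1)!!\,q^K\le(Kq)^K$. Averaging (16) over $b$ yields $4\gamma^2K^Kq^{1-K}m\ge\sigma^2/4$.

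(d) By the Gilbert–Varshamov bound, there are at least $e^{q/8}$ points $b\in\{\pm q^{-1/2}\}^q$ at mutual distance at least one. Fix a smooth function $\chi$ supported in $(-1/4,1/4)$ with $\chi(0)=1$. Let $z'$ consist of the first $q$ coordinates of $z$, and put $F_{b,\pm}(z)=\pm2\gamma\,\chi(|z'-b|^2)\,e_1$.

The first three derivatives in Euclidean unit directions are bounded by $C\gamma$, and $|a'|\le\sqrt q\,|a|_\infty$. Hence $F_{b,\pm}\in\mathcal S(C\gamma q)\subset\mathcal S(M)$. No model is $\gamma$-accurate for both signs. The runs on $F_{b,+}$, $F_{b,-}$ and $0$ coincide until an experiment meets the support of $F_{b,\pm}$. Under $F=0$, each of these disjoint supports must therefore be met with probability at least $1/2$. □

**Remark 5.** Fix $\sigma>0$, and let the inputs be a fixed fraction of the variables. In the setting of part (a), Theorems 2 and 3 show that stabilizing the class $\mathcal A_\rho(2,2)$ takes $d\,\alpha^{-2+o(1)}$ experiments as $\alpha\to0$, and that its linear members already need this many.

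Part (b) concerns the data generation used in [1,2], where initial states are taken from the stability region. With measurement noise, that protocol needs order $n^K$ experiments on processes for which Theorem 2 needs $O(n)$. Here $K$ can be arbitrarily large.

Part (c) shows that a bound linear in $d$ cannot hold on the whole box, where $R^2=d$. Part (d) shows that the exponential dependence on $M/\gamma$ is unavoidable for the smooth class.

## 5. Application to a Chemical Process Network

First-principles models are written in continuous time, so we begin by passing to the sampled map.

**Proposition 3.** *Consider $\dot x=f(x,u)$ with $f(0)=0$. Suppose that $f$ extends holomorphically to a neighborhood of $\mathcal D=\{z+\zeta:z\in E_\rho^d,\ |\zeta|_\infty\le\rho\}$, with $|f|_\infty\le H$ and $\|Df\|\le H$ on $\mathcal D$. Under sample-and-hold inputs with period $\Delta\le\rho/(2H)$, the sampled map belongs to $\mathcal A_\rho(2,2)$.*

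**Proof.** Append the equation $\dot u=0$. A solution that starts within $\rho/4$ of $E_\rho^d$, in the maximum norm, moves by at most $H\Delta\le\rho/2$ in each coordinate. It therefore stays in $\mathcal D$ and depends holomorphically on its initial value. Grönwall's inequality bounds the Jacobian of the flow by $e^{H\Delta}<2$. □

Now connect $p$ stirred tank reactors of the type studied in [2]:

$$
\begin{aligned}
\dot C_i&=\sum_{j=1}^pq_{ij}(C_j-C_i)+q_{i0}(C_{i0}-C_i)-k_ie^{-\Theta_i/T_i}C_i^2,\\
\dot T_i&=\sum_{j=1}^pq_{ij}(T_j-T_i)+q_{i0}(T_{i0}-T_i)+\beta_ik_ie^{-\Theta_i/T_i}C_i^2+P_i .
\end{aligned} \tag{17}
$$

The states are the concentrations $C_i$ and temperatures $T_i$. The inputs are the feed concentrations $C_{i0}$ and scaled heat duties $P_i$, so $d=4p$. The coefficients $q_{ij}\ge0$ are flow rates per unit volume, and $k_i,\Theta_i,\beta_i$ are kinetic and thermal constants.

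Assume that the constants, steady states and operating ranges vary in fixed compact sets, with positive temperatures and ranges. Assume also that the total flows into and out of each reactor are uniformly bounded. Finally, let each temperature vary by at most a quarter of its steady-state value $T_{is}$.

Use scaled deviation variables and take $\rho=1$. Every coordinate has modulus less than $3$ on $\mathcal D$, so $\operatorname{Re}T_i\ge T_{is}/4$. The reaction terms are thus holomorphic and uniformly bounded, with a uniformly bounded block-diagonal Jacobian. The flow matrix has bounded absolute row and column sums, and hence bounded spectral norm.

Proposition 3 therefore applies with $H$, and hence $\Delta$, independent of $p$. For a fixed radius, noise level and confidence, Theorem 1 gives a $\gamma$-accurate model from $p\,\gamma^{-2-o(1)}$ plant-wide experiments. If the network has a CLF whose constants and margin do not depend on $p$, Theorem 2 gives a stabilizing MPC from $O(p)$ experiments. The estimator uses neither the rate laws nor the flow pattern, and every reactor may be connected to every other.

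## 6. Conclusions

We showed that processes with dimension-independent smoothness bounds can be modeled on a ball of fixed radius, with error proportional to the distance from the steady state, from a number of experiments linear in the dimension. For analytic processes, the dependence on the accuracy matches that of linear systems up to a subpolynomial factor. When the process has a control Lyapunov function with a fixed margin, one such data set gives closed-loop stability for all times and all initial states in a level set. To obtain the linear bound, the experiments must leave the stability region.

These results are scaling laws. The constants are large, and our $C_\rho$ grows exponentially in $1/\rho$. The experiments also require full state measurement and the ability to set the state, as in a simulator. The sharp form of the subpolynomial factor, and the corresponding question for a single trajectory, remain open.
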